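\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}

\title{Adaptive sampling strategies for compressive imaging\\ with $O(s\log N)$ frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Images that are compressible in the gradient or the Haar wavelet domain can be reconstructed from few Fourier coefficients. For an $N\times N$ image and sparsity level $s$, the variable density strategy of Krahmer and Ward pays one factor $\log N$ for locating the large coefficients and a second one for the coherence between frequencies and wavelets. In this paper we show that the two costs add, rather than multiply, when frequencies are chosen adaptively. For $N$ a power of two, we construct randomized adaptive strategies that read $O(s\log N)$ Fourier coefficients of any fixed image and, with probability $0.9$, reconstruct it up to a constant multiple of its best $s$-term Haar approximation error in $\ell_2$, or of $s^{-1/2}$ times the best $s$-term approximation error of its gradient in $\ell_1$. No information on how the sparsity is distributed over scales is needed. For $s$ between a constant and $N^{2-\delta}$, with $\delta>0$ fixed, we prove that this order is optimal among all adaptive strategies, whereas strategies that are non-adaptive or deterministic need at least a constant multiple of $s\log^2N$ frequencies. The upper bounds follow from a recovery theorem for arbitrary pairs of orthonormal bases, in which local coherence is replaced by a quantity that we call \emph{band coherence}. For frequencies and Haar wavelets this quantity is bounded independently of $N$.
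\end{abstract}

\section{Introduction}

A magnetic resonance scanner collects Fourier coefficients of an image one after another, and the duration of the scan grows with their number. Compressive sensing reduces this number by exploiting the approximate sparsity of images in wavelet bases or under finite differences. In most of the theory, all frequencies are fixed before the scan begins. Since the acquisition is sequential, one could instead let the values already measured decide which frequency to measure next. We determine how much this can save.

\subsection{Imaging with non-adaptive and adaptive frequency measurements}

Krahmer and Ward \cite{KW} proved that frequencies drawn from an inverse square density allow for stable reconstruction of all $N\times N$ images. At sparsity level $s\gtrsim\log N$, they use $O(s\log^3s\log^2N)$ samples for Haar sparsity and $O(s\log^3s\log^5N)$ samples for gradient sparsity. Their analysis rests on the local coherence of the Fourier basis with respect to the Haar basis, whose squared $\ell_2$-norm is of order $\log N$. This norm multiplies the number of samples that an incoherent pair of bases would require, and they ask whether it can be removed \cite[Remark 6.3]{KW}. They also raise the questions of how many logarithmic factors can be saved by non-uniform guarantees, and of how to exploit the distribution of the coefficients over scales.

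The two bounds have since been improved to $O(s\log^2s\log^2N)$, by way of \cite[Theorem 2.10]{BDJR}, and to $O(s\log^2s\log^4N)$ in \cite{ADX}. For a single fixed image, the theory of Cand\`es and Plan \cite{CP} combined with the local coherence estimate requires $O(s\log^2N)$ samples. Poon \cite{Poon} uses only $O(s\log N)$ samples for gradient sparsity, but her error bound is larger by several logarithmic factors. Multilevel sampling \cite{AHPR,ABK} benefits from knowing in advance how many significant coefficients lie at each scale. In the other direction, Siegel \cite{Siegel} showed that fixed sets of frequencies are worse than general linear measurements, by a power of a logarithm, on certain Besov balls.

For signals that are sparse in the pixel basis, adaptivity is of little use. There $O(s\log N)$ non-adaptive frequencies suffice \cite{IK}, and adaptive strategies need $\Omega(s\log(N^2/s)/\log\log N)$ \cite{HIKP}. Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ} proved that adaptive Fourier sampling does help for block sparse signals, using importance sampling guided by energy estimates. Adaptive Fourier sampling of Haar sparse signals was studied by Davenport, Massimino, Needell and Woolf \cite{DMNW} as a means of reducing the effect of measurement noise, through experiments and an analysis of $1$-sparse signals.

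\subsection{Contributions of this paper}

We show that $O(s\log N)$ adaptively chosen frequencies suffice in both sparsity models of \cite{KW}, with no logarithmic factor in the error bound. The guarantees hold for each fixed image with probability $0.9$. To our knowledge, no earlier strategy attains these error bounds for general images with $o(s\log^2N)$ frequencies. We also prove a lower bound for all adaptive strategies, which matches for $s$ between a constant and $N^{2-\delta}$. A variant of that lower bound confirms that the gain requires both adaptivity and randomness.

The gain has a simple explanation. A non-adaptive strategy must be prepared for all $s$ significant coefficients to lie at any one of the $\log N$ scales, so it spends $s\log N$ samples in every dyadic frequency band. However, $O(s)$ samples in a band are enough to \emph{detect} that the band needs attention. The $\log N$ samples needed to \emph{locate} a coefficient can then be spent only where there is something to find.

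The difficulty is that large coefficients hide small ones, also across bands. Detection must therefore be repeated on about $\log N$ successive residuals, and fresh samples for each repetition would again cost $s\log^2N$. We use one pilot sample for all repetitions, although the residuals depend on it. The pilot sample is consulted only through coin tosses, and a comparison of Hellinger affinities shows that the dependence is harmless.

Several ingredients come from earlier work. Recovery by decreasing thresholds with median estimators is standard for sparse Fourier transforms \cite{IK,NSW}, and the density in Lemma~\ref{lem:refine} is that of optimal weighted least squares \cite{CM}. Protecting a reused sample by randomizing the answers is the central idea of adaptive data analysis \cite{Dwork}, and accounting for each query by its variance is in the spirit of \cite{FS}. The geometric superposition of codewords in Section~\ref{sec:lower} is due to Do Ba, Indyk, Price and Woodruff \cite{DIPW}.

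\subsection{Outline}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the main results. Section~\ref{sec:background} lists the results that we quote. In Section~\ref{sec:band} we introduce band coherence and prove the general recovery theorem. Section~\ref{sec:haar} bounds the band coherence of frequencies and Haar wavelets. The upper bounds are proved in Section~\ref{sec:recovery} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:summary} collects open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $N=2^p$ with $p\ge2$, and images $f\in\C^{N\times N}$ are indexed by $\{0,\dots,N-1\}^2$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $[d]=\{1,\dots,d\}$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. We denote by $\sigma_s(x)_q$ the $\ell_q$-distance from $x$ to the set of $s$-sparse vectors, and recall that
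\begin{equation}\label{eq:stechkin}
\sigma_{s+s'}(x)_2\le \sigma_s(x)_1/\sqrt{s'}\qquad(s\ge0,\ s'\ge1).
\end{equation}

As in \cite{KW}, the gradient $\nabla f$ consists of all differences between horizontally or vertically adjacent pixels, without wrap-around. We also use the periodic forward differences $D_1f$ and $D_2f$ in the two coordinate directions, and $Du$ for $u\in\C^N$. Each wrap-around entry of $D_if$ is minus the sum of the other entries in its line. Thus $D_if$ is the image of $\nabla f$ under a matrix with at most two nonzero entries, of modulus one, in each column. It follows that
\begin{equation}\label{eq:periodic}
\sigma_{2s}(D_if)_1\le2\sigma_s(\nabla f)_1 .
\end{equation}

\subsection{Bases and sampling strategies}

Put $e(u)=\exp(2\pi\mathrm{i}u)$. The unitary discrete Fourier transform is
\[
\cF f(k)=\widehat f(k)=\frac1N\sum_tf(t)\,e(-k\cdot t/N),\qquad k\in\Z_N^2 .
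\]
Unless stated otherwise, frequencies are represented in $\{-N/2+1,\dots,N/2\}^2$. The operator $D_i$ multiplies $\widehat f(k)$ by $e(k_i/N)-1$, which has modulus at least $4|k_i|/N$.

We write $\cH$ for the orthonormal bivariate Haar transform. For each level $0\le n<p$ and each dyadic square of side $N2^{-n}$, the Haar basis contains three functions $u_1\otimes u_2$. Each factor has modulus $(2^n/N)^{1/2}$ on the corresponding side of the square and vanishes elsewhere. It is either constant on this side or changes sign at its midpoint, and at least one factor changes sign. The basis is completed by the constant image, which we count as a tensor product of level $0$. For every factor $u$ of level $n$,
\begin{equation}\label{eq:jumps}
Du\text{ is $3$-sparse}\qquad\text{and}\qquad\|Du\|_1\le4(2^n/N)^{1/2}.
\end{equation}

\begin{definition}[Sampling strategy]
A \emph{strategy with $m$ samples} is a randomized algorithm that, in every execution, reads at most $m$ entries of a data vector $y$ and then returns an estimate. The position of each entry may depend on the random seed and on the values read before. The strategy is \emph{non-adaptive} if the positions depend on the seed only, and \emph{deterministic} if it uses no seed.
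\end{definition}

\section{Main results}\label{sec:main}

Our first result concerns gradient sparsity. Its error bound has the form of \cite[Theorem 3.1]{KW}.

\begin{theorem}\label{thm:tv}
For all $N=2^p$ and all integers $s\ge1$ there is a strategy with
\[
m\lesssim s\log N
\]
samples that has the following property. For every fixed image $f$ and every fixed $\xi\in\C^{N\times N}$, its output $f^\#$ on the data $y=\widehat f+\xi$ satisfies, with probability at least $0.9$,
\begin{equation}\label{eq:tv}
\|f-f^\#\|_2\lesssim\frac{\sigma_s(\nabla f)_1}{\sqrt s}+\|\xi\|_2 .
\end{equation}
\end{theorem}

For Haar sparsity we can compare with the best approximation in $\ell_2$. By \eqref{eq:stechkin}, this implies the error bound of \cite[Theorem 3.2]{KW} after doubling $s$.

\begin{theorem}\label{thm:haar}
For all $N=2^p$ and all integers $s\ge1$ there is a strategy with $m\lesssim s\log N$ samples that has the following property. For every fixed image $f$ and every fixed $\xi\in\C^{N\times N}$, its output $f^\#$ on the data $y=\widehat f+\xi$ satisfies, with probability at least $0.98$,
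\begin{equation}\label{eq:haar}
\|f-f^\#\|_2\lesssim\sigma_s(\cH f)_2+\|\xi\|_2 .
\end{equation}
\end{theorem}

The strategies know only $N$ and $s$. They take their samples in $O(\log N)$ batches, and they reconstruct by an iterative procedure rather than by the convex programs of \cite{KW}. The perturbation $\xi$ is fixed before sampling and is measured over all frequencies. This corresponds to the weighted noise level of \cite{KW}: if $m$ frequencies are drawn from a positive density $\eta$, then the average of $|\xi(k)|^2/\eta(k)$ over them has expectation $\|\xi\|_2^2$.

The third result is a lower bound under a weaker requirement than either guarantee.

\begin{theorem}\label{thm:lower}
There is an absolute constant $s_0$ such that the following holds for all real $s\in[s_0,N^2]$. Suppose that for every image $f$, a strategy with $m$ samples of $y=\widehat f$ achieves
\begin{equation}\label{eq:weak}
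\|f-f^\#\|_2\le\|\cH f\|_1/\sqrt s
\end{equation}
with probability at least $2/3$. Then
\begin{itemize}
\item[(a)] $m\gtrsim s\log(2N^2/s)$;
\item[(b)] $m\gtrsim s\log^2(2N^2/s)$ if the strategy is non-adaptive or deterministic.
\end{itemize}
\end{theorem}

By \eqref{eq:stechkin} and Proposition~\ref{prop:bv} below, each of \eqref{eq:tv} and \eqref{eq:haar} with $\xi=0$ implies \eqref{eq:weak} with $s$ divided by a constant. So do the two guarantees of \cite{KW}. Hence, for $s$ between a constant and $N^{2-\delta}$, the optimal number of frequencies for each of these error bounds is of order $s\log N$, with constants depending on $\delta$ and on the constant in the error bound. Without adaptivity, or if one fixed seed has to work for all images, at least one further factor $\log N$ is necessary.

\section{Compressive sensing background}\label{sec:background}

Besides textbook inequalities from probability and information theory, we use three known results. The first relates the two sparsity models.

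\begin{proposition}[Haar coefficients and gradient]\label{prop:bv}
For every image $f$ and every integer $s\ge1$,
\[
\|\nabla f\|_1\le8\|\cH f\|_1\qquad\text{and}\qquad\sigma_{2s}(\cH f)_2\lesssim\|\nabla f\|_1/\sqrt s .
\]
\end{proposition}

The first inequality follows from \cite[Lemma 7.3]{KW}. The second follows by summation from the fact that the $j$-th largest Haar coefficient of a mean-zero image is $\lesssim\|\nabla f\|_1/j$; see \cite{CDPX,NW} or \cite[Proposition 7.1]{KW}.

The next result is the noiseless Fourier case of \cite[Theorem 12.22]{FR}; see also \cite{CP}. We need it only for a rough initial estimate.

\begin{proposition}[Non-uniform recovery]\label{prop:ripless}
Let $u$ be a fixed vector on $\Z_N$ or $\Z_N^2$. Given $Cs\log N$ independent, uniformly chosen Fourier coefficients of $u$, with $C$ a suitable absolute constant, $\ell_1$-minimization returns with probability at least $0.999$ a vector $u^\#$ with
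\[
\|u-u^\#\|_2\lesssim\sigma_s(u)_1\le N\sigma_s(u)_2 .
\]
\end{proposition}

\begin{proposition}[Sparse codes, {\cite[Lemma 10.12]{FR}}]\label{prop:code}
For integers $1\le s<d$ there are at least $(d/4s)^{s/2}$ subsets of $[d]$ of size $s$, any two of which share fewer than $s/2$ elements.
\end{proposition}

\section{Band coherence}\label{sec:band}

In this section $U\in\C^{d\times d}$ is an arbitrary unitary matrix, and we wish to recover $x$ from entries of $y=Ux$.

\begin{definition}[Band coherence]
Let $B_1,\dots,B_J$ be a partition of the rows into \emph{bands}, and let $\nu:[d]\to(0,1]$ sum to one on each band. Put
\[
w_{b,i}=\max_{k\in B_b}\frac{|U_{ki}|}{\sqrt{\nu(k)}} .
\]
The \emph{band coherence} of $U$ with respect to these data is $\max_i\sum_{b=1}^Jw_{b,i}$.
\end{definition}

The band coherence is at least one, since $1=\sum_k|U_{ki}|^2\le\sum_bw_{b,i}^2$. If there is a single band and $\nu$ is proportional to the squared local coherence, it equals the $\ell_2$-norm of the local coherence, which governs \cite[Theorem 5.2]{KW}. With several bands it can be much smaller, because each column is charged only for the bands with which it is correlated. The next theorem shows that an adaptive strategy can use up to $\log_2d$ bands at no cost.

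\begin{theorem}\label{thm:general}
Suppose that $U$ has band coherence at most $K$ for a given partition into $J$ bands and given weights $\nu$. Let $s\ge1$ and $L\ge\max(J,\log_2d)$ be integers. There is a strategy with
\[
m\lesssim K^2sL
\]
samples of $y=Ux$ whose output $x^\#$ is $2s$-sparse and, for every fixed $x\in\C^d$, satisfies with probability at least $0.99$
\[
\|x-x^\#\|_2\lesssim\sigma_s(x)_2+2^{-L}\|x\|_2 .
\]
\end{theorem}

Put $S=K^2s$. We may assume that $S\le d$, since otherwise we can read all of $y$. By increasing $L$, we may also assume that $L$ exceeds any given absolute constant. For a known vector $z$, an entry of $U(x-z)$ costs one entry of $y$. A \emph{draw from $B_b$} is an independent random index with distribution $\nu|_{B_b}$.

\subsection{Preliminary lemmas for the proof of Theorem \ref{thm:general}}

The first lemma improves an estimate on a known support.

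\begin{lemma}[Refinement]\label{lem:refine}
Given $T\subset[d]$ and a vector $z$ supported in $T$, one can compute from $8|T|$ samples a random vector $z'$ supported in $T$ with
\[
\E\|x-z'\|_2^2\le\|x_{T^c}\|_2^2+\tfrac18\|x-z\|_2^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $T\neq\emptyset$. Let $a_k$ be the $k$-th column of $U^*$ with the entries outside $T$ set to zero. Then $\eta(k)=\|a_k\|_2^2/|T|$ is a probability distribution. For $k$ drawn from $\eta$, the vector $a_k\,(U(x-z))_k/\eta(k)$ has mean $x_T-z$ and second moment at most $|T|\,\|x-z\|_2^2$. Let $z'$ be $z$ plus the average of $8|T|$ independent copies. Then $\E\|x_T-z'\|_2^2\le\frac18\|x-z\|_2^2$.
\end{proof}

For a vector $v\in\C^d$ supported in a band $B_b$, and a draw $k$ from $B_b$, put
\begin{equation}\label{eq:tau}
Y=\frac{|v_k|}{\sqrt{\nu(k)}},\qquad\tau_v(\lambda)=\E\big[Y\,1_{\{Y>\lambda\}}\big].
\qquad\text{Then}\quad \E Y^2=\|v\|_2^2,\quad\tau_v(\lambda)\le\frac{\|v\|_2^2}{\lambda}.
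\end{equation}
The norm of $v$ cannot be estimated from few samples, because it may come from rare large values of $Y$. The second lemma shows that it is enough to know a cut-off above which these values contribute little to the first moment.

\begin{lemma}[Estimation in one band]\label{lem:band}
There is a procedure that, given $\lambda>0$ and access to a vector $v$ supported in $B_b$, reads in expectation at most $2\lambda\sqrt L+32L\|v\|_2^2$ entries of $v$ and returns $\mu\in\C^d$. If $\tau_v(\lambda)\le2$, then with probability at least $1-L^{-3}$,
\[
|\mu_i-(U^*v)_i|\le50\,w_{b,i}\qquad\text{for all }i\in[d].
\]
\end{lemma}

\begin{proof}
For a draw $k$ from $B_b$ let $X_i=\overline{U_{ki}}\,v_k/\nu(k)$. Then $\E X_i=(U^*v)_i$ and $|X_i|\le w_{b,i}Y$. If $\lambda\le1$, return $\mu=0$. This is accurate, because $\tau_v(\lambda)\le2$ then gives $\E Y\le3$.

If $\lambda>1$, let $V$ be the average of $Y^2$ over $\lceil\lambda\sqrt L\rceil$ draws. If $V\le1$, return $\mu=0$. Otherwise take $16L$ new groups of $\lceil V\rceil$ draws and average $X_i$ over each group. Let $\mu_i$ be the median of these averages, taken separately in the real and imaginary parts. The bound on the cost follows from $\E V=\|v\|_2^2$.

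Assume that $\tau_v(\lambda)\le2$. Let $u\ge0$ be minimal with $\Prob(Y>u)\le1/\lambda$, and put $W=\min(Y,u)$. Then
\begin{equation}\label{eq:excess}
\E(Y-W)\le\E\big[Y1_{\{Y>u\}}\big]\le\lambda\,\Prob(Y>u)+\tau_v(\lambda)\le3 .
\end{equation}
If $u>0$, minimality gives $\Prob(Y\ge u)\ge1/\lambda$. So $W^2/u^2$ takes values in $[0,1]$ and has mean at least $1/\lambda$. By Chernoff's inequality and $Y\ge W$, we have
\[
\E W^2\le2V
\]
except with probability $\exp(-\sqrt L/8)$. For $u=0$ this inequality always holds. Condition on a value of $V$ for which it holds.

If $V\le1$, then $\E Y\le\sqrt2+3$, and $\mu=0$ is accurate. If $V>1$, write $X_i=X_i'+X_i''$ with $|X_i'|\le w_{b,i}W$ and $|X_i''|\le w_{b,i}(Y-W)$. We bound the first part by its variance and the second by \eqref{eq:excess}. This shows that a group average differs from $\E X_i$ by at most $(\sqrt2+6)w_{b,i}$ in expectation. It therefore differs by more than $32w_{b,i}$ with probability at most $1/4$. By Hoeffding's inequality, this happens for half of the groups or more with probability at most $\exp(-2L)$. Otherwise $|\mu_i-\E X_i|\le32\sqrt2\,w_{b,i}\le50\,w_{b,i}$. The total failure probability is at most $\exp(-\sqrt L/8)+2^L\exp(-2L)$, which is at most $L^{-3}$ for large $L$.
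\end{proof}

The third lemma will allow us to reuse one sample for all choices of cut-offs. What matters is that errors enter through the sum of their \emph{squares}.

\begin{lemma}[Perturbed coins]\label{lem:coins}
Let $P$ and $Q$ be the laws of two random sequences of bounded length over a finite alphabet, generated one symbol at a time. Suppose that after each history, the next symbol either has the same distribution under $P$ and $Q$, or is a coin that shows heads with probability $\sin^2\alpha$ under $P$ and $\sin^2\alpha'$ under $Q$. Here $\alpha,\alpha'\in[0,\pi/2]$ may depend on the history. Let $\Sigma$ be the sum of $(\alpha-\alpha')^2$ over all coins in the sequence. Then for every event $G$ and every $\beta\in(0,1)$,
\[
Q(G)\ge P(G)-\beta-\beta^{-2}\,\E_P\Sigma .
\]
\end{lemma}

\begin{proof}
Let $Q'$ follow the rules of $Q$ until the first coin whose term would raise the running sum above $\beta^2$, and the rules of $P$ from that coin on. The affinity of two distributions $P,Q'$ on a finite set is $\sum_\omega\sqrt{P(\omega)Q'(\omega)}$. For a single coin it equals
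\[
\sin\alpha\sin\alpha'+\cos\alpha\cos\alpha'=\cos(\alpha-\alpha')\ge1-\tfrac12(\alpha-\alpha')^2 .
\]
By backward induction on histories, the affinity of the two sequences is at least the minimum, over all sequences, of the product of the one-step affinities. For $P$ and $Q'$ this product is at least $1-\beta^2/2$. Their total variation distance is therefore at most $(1-(1-\beta^2/2)^2)^{1/2}\le\beta$. Since $Q$ and $Q'$ agree on $\{\Sigma\le\beta^2\}$,
\[
Q(G)\ge Q'(G\cap\{\Sigma\le\beta^2\})\ge P(G)-P(\Sigma>\beta^2)-\beta .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The sampling strategy}

Let $C_1,C_2,C_3$ be absolute constants to be chosen below, and put
\[
\lambda_j=S\,L^{(j-3)/2},\qquad j=0,\dots,4 .
\]

\noindent\textbf{Start.} Take $\lceil C_1S\rceil$ draws from each band. Let $\theta_0^2$ be the sum over the bands of the averages of $|y_k|^2/\nu(k)$. If $\theta_0=0$, return $0$. Otherwise put
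\[
\theta_t=2^{-t}\theta_0,\qquad\gamma_t=50K\theta_t,\qquad T_0=\emptyset,\qquad z_0=0 .
\]

\noindent\textbf{Pilot sample.} Take $q=\lceil C_2S\rceil$ new draws from each band and read $y$ there.

\medskip
\noindent\textbf{Loop.} For $t=0,\dots,2L-1$, step $t$ consists of four parts.
\begin{enumerate}
\item For each band $b$, let $v=v_{t,b}$ be the restriction of $U(x-z_t)/\theta_t$ to $B_b$. For $j=0,\dots,3$, let $\widehat\tau_v(\lambda_j)$ be the average of $Y1_{\{Y>\lambda_j\}}$ over the pilot draws from $B_b$, and toss a coin that shows heads with probability
\[
\sin^2\min\big(\widehat\tau_v(\lambda_j),\pi/2\big).
\]
Let $\lambda=\lambda_j$ for the first $j$ whose coin shows tails, and $\lambda=\lambda_4$ if there is none.
\item Apply Lemma~\ref{lem:band} in each band, with its cut-off $\lambda$ and with new draws, to obtain $\mu^{(b)}$. Put $\widetilde x=z_t+\theta_t\sum_b\mu^{(b)}$.
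\item Put $T_{t+1}=T_t\cup\{i:|\widetilde x_i|>2\gamma_t\}$.
\item Obtain $z_{t+1}$ from $z_t$ by Lemma~\ref{lem:refine} on $T_{t+1}$, with new draws.
\end{enumerate}
Leave the loop as soon as $|T_{t+1}|>2s$, or when the number of samples used in the loop is about to exceed $C_3SL$.

\medskip
\noindent\textbf{Finish.} Let $T$ be the last of the computed sets that has at most $2s$ elements. Starting from $z=0$, apply Lemma~\ref{lem:refine} on $T$ a total of $L$ times, with new draws, and return the result.

\medskip
Since $J\le L$, every execution uses $O(SL)$ samples. The output is $2s$-sparse.

\subsection{Proof of Theorem \ref{thm:general}}

We may assume that $x\ne0$. Put $\gamma=(\sigma_s(x)_2+2^{-L}\|x\|_2)/\sqrt s$. Separating the $s$ largest entries gives
\begin{equation}\label{eq:count}
\sum_i\min(|x_i|^2,\gamma^2)\le2s\gamma^2 .
\end{equation}
We will show that with probability at least $0.995$,
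\begin{equation}\label{eq:goal}
T\supset\{i:|x_i|>6\gamma\},
\end{equation}
where $T=\emptyset$ if $\theta_0=0$. This suffices. Indeed, \eqref{eq:count} and \eqref{eq:goal} give $\|x_{T^c}\|_2^2\le72s\gamma^2$. Conditionally on such a set $T$, Lemma~\ref{lem:refine} gives
\[
\E\|x-x^\#\|_2^2\le\tfrac87\|x_{T^c}\|_2^2+8^{-L}\|x\|_2^2\lesssim s\gamma^2,
\]
and Markov's inequality yields the theorem. If $\|x\|_\infty\le6\gamma$, then \eqref{eq:goal} is trivial. So assume that $\|x\|_\infty>6\gamma$, in which case $\|x\|_2^2\le2s\|x\|_\infty^2$.

\medskip
\noindent\textbf{The initial threshold.} Since $\E\theta_0^2=\|x\|_2^2$, we have $\theta_0\le100\|x\|_2$ except with probability $10^{-4}$. Let $i$ be an index with $|x_i|=\|x\|_\infty$. Sum over the bands the averages of $\overline{U_{ki}}\,y_k/\nu(k)$ over the initial draws. The result has mean $x_i$ and variance at most $K^2\|x\|_2^2/(C_1S)\le2|x_i|^2/C_1$. By the Cauchy--Schwarz inequality, its modulus is at most $K\theta_0$. For large $C_1$, Chebyshev's inequality thus gives $\|x\|_\infty\le2K\theta_0$ except with probability $10^{-4}$.

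From now on we condition on a value of $\theta_0$ with both properties. Then
\[
\gamma_0\ge\|x\|_\infty>\gamma\qquad\text{and}\qquad\gamma_0/\gamma\le5000\sqrt S\,2^L\le5000\cdot2^{3L/2}.
\]
Let $t^*$ be the last $t$ with $\gamma_t\ge\gamma$. Then $0\le t^*<2L$ and $\gamma_{t^*}<2\gamma$.

Call step $t$ \emph{accurate} if $\|\widetilde x-x\|_\infty\le\gamma_t$. If $t\le t^*$ and the steps $0,\dots,t$ are accurate, then
\begin{equation}\label{eq:sandwich}
\{i:|x_i|>3\gamma_t\}\subset T_{t+1}\subset\{i:|x_i|>\gamma_t\},
\end{equation}
and so $|T_{t+1}|\le2s$ by \eqref{eq:count}. For the analysis, we run the loop without its two exit rules. We stop it instead after step $t^*$, or as soon as an inaccurate $\widetilde x$ is produced. Let $G$ be the event that the steps $0,\dots,t^*$ are all accurate and together use at most $C_3SL$ samples. On $G$, the actual strategy completes these steps, so $T\supset T_{t^*+1}$ and \eqref{eq:goal} holds.

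We first study the \emph{ideal run}, in which the coins are tossed with $\tau_v$ in place of $\widehat\tau_v$. Its law $P$ does not depend on the pilot sample.

\medskip
\noindent\textbf{Residual energy in the ideal run.} Put
\[
R_t=\|x-z_t\|_2^2/\theta_t^2=\sum_b\|v_{t,b}\|_2^2
\]
if step $t$ is reached, and $R_t=0$ otherwise. Let $a_t=\theta_t^{-2}\sum_{i:|x_i|\le6\gamma_t}|x_i|^2$. Then $R_0=a_0$. Since $\theta_t^2=4\theta_{t+1}^2$ and $3\gamma_t=6\gamma_{t+1}$, Lemma~\ref{lem:refine} and \eqref{eq:sandwich} give
\[
\E_PR_{t+1}\le a_{t+1}+\tfrac12\E_PR_t\qquad(t<t^*).
\]
Consequently,
\begin{equation}\label{eq:energy}
\sum_{t\le t^*}\E_PR_t\le2\sum_{t\le t^*}a_t
=5000K^2\sum_i\ \sum_{t\le t^*:\,6\gamma_t\ge|x_i|}\frac{|x_i|^2}{\gamma_t^2}\lesssim S .
\end{equation}
In the last step we used \eqref{eq:count}: the inner sum is geometric, and its largest term is at most $\min(36,|x_i|^2/\gamma^2)$.

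\medskip
\noindent\textbf{Accuracy of the ideal run.} An ideal coin can show tails only if $\tau_v(\lambda_j)<\pi/2$. If $R_t\le2\lambda_4$, then also $\tau_v(\lambda_4)\le2$ in every band, by \eqref{eq:tau}. In that case all the chosen cut-offs satisfy the hypothesis of Lemma~\ref{lem:band}. Since
\[
\widetilde x-x=\theta_t\sum_b\big(\mu^{(b)}-U^*v_{t,b}\big),
\]
step $t$ is then accurate except with probability $JL^{-3}$. Recall that $\lambda_4=S\sqrt L$. By \eqref{eq:energy}, the probability of an inaccurate step is at most
\[
\sum_{t\le t^*}\Big(\frac{\E_PR_t}{2S\sqrt L}+L^{-2}\Big)\lesssim L^{-1/2}.
\]

\medskip
\noindent\textbf{Cost of the ideal run.} The $j$-th ideal coin shows heads with probability at most $\tau_v(\lambda_j)\le\|v\|_2^2/\lambda_j$, and the cut-off $\lambda_{j+1}$ is chosen only if it does. Given $z_t$, the expected cut-off in a band is therefore at most
\[
\lambda_0+\sum_{j=0}^3\frac{\lambda_{j+1}}{\lambda_j}\|v\|_2^2=SL^{-3/2}+4\sqrt L\,\|v\|_2^2 .
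\]
By Lemma~\ref{lem:band}, the band costs $O(S/L+L\|v\|_2^2)$ samples in expectation. The refinement costs at most $16s$ samples. Thus step $t$ costs $O(S+LR_t)$ samples in conditional expectation, and by \eqref{eq:energy} the whole run costs $O(SL)$ in expectation. For large $C_3$ and $L$ we conclude that
\[
P(G)\ge0.999 .
\]

\medskip
\noindent\textbf{From the ideal run to the actual run.} Fix the pilot sample, and let $Q$ be the law of the run that uses it. View each run as the sequence of its coins and new draws. Then Lemma~\ref{lem:coins} applies, with
\[
\Sigma\le\sum_t\sum_b\sum_{j=0}^3\big(\widehat\tau_{v_{t,b}}(\lambda_j)-\tau_{v_{t,b}}(\lambda_j)\big)^2,
\]
where $t$ ranges over the steps that are reached. For a fixed vector $v$, the average $\widehat\tau_v(\lambda_j)$ has mean $\tau_v(\lambda_j)$ and variance at most $\|v\|_2^2/q$ with respect to the pilot sample. The vectors $v_{t,b}$ are determined by the sequence of coins and new draws, and $P$ does not depend on the pilot sample. We may therefore exchange the expectations and obtain
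\[
\E_{\mathrm{pilot}}\,\E_P\Sigma\le\frac4q\sum_{t\le t^*}\E_PR_t\lesssim\frac1{C_2}.
\]
With $\beta=10^{-3}$ and $C_2$ large, Lemma~\ref{lem:coins} gives $\E_{\mathrm{pilot}}Q(G)\ge0.997$. Together with the two exceptional events for $\theta_0$, this proves that \eqref{eq:goal} holds with probability at least $0.995$. \qed

\section{Band coherence estimates for frequencies and wavelets}\label{sec:haar}

For a frequency $k$, let $k^+$ be the larger and $k^-$ the smaller of the two numbers $\max(1,|k_1|)$ and $\max(1,|k_2|)$. We use the $p$ dyadic bands and the weights
\begin{equation}\label{eq:bands}
B_b=\{k:2^b\le k^+<2^{b+1}\}\quad(0\le b<p),\qquad\nu(k)\propto(k^-)^{-1/2}\ \text{ on each band}.
\end{equation}
The weights favor the coordinate axes, where the Fourier transforms of coarse Haar wavelets decay most slowly.

\begin{theorem}\label{thm:coherence}
With the bands and weights \eqref{eq:bands}, the band coherence of $U=\cF\cH^*$ is bounded by an absolute constant.
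\end{theorem}

\begin{proof}
Let $u$ be a univariate factor of level $n$ and $\widehat u$ its unitary Fourier transform. Then $|\widehat u(l)|\le\|u\|_1/\sqrt N=2^{-n/2}$. For $l\ne0$, \eqref{eq:jumps} also gives
\[
|\widehat u(l)|\le\frac{\|Du\|_1}{\sqrt N}\cdot\frac N{4|l|}\le\frac{2^{n/2}}{|l|};
\]
compare \cite[Lemma 6.1]{KW}. Hence a Haar function $h$ of level $n$ satisfies, for $k\in B_b$,
\[
|\widehat h(k)|\le2^{-n}\min\Big(1,\frac{2^n}{k^+}\Big)\min\Big(1,\frac{2^n}{k^-}\Big)
\le2^{-n}\min(1,2^{n-b})\Big(\frac{2^n}{k^-}\Big)^{1/4}.
\]
On $B_b$, each value of $k^-$ is below $2^{b+1}$ and is taken $O(2^b)$ times. So $\sum_{k\in B_b}(k^-)^{-1/2}\lesssim2^{3b/2}$, which means that $\nu(k)^{-1/2}\lesssim2^{3b/4}(k^-)^{1/4}$. It follows that
\[
\max_{k\in B_b}\frac{|\widehat h(k)|}{\sqrt{\nu(k)}}\lesssim2^{3(b-n)/4}\min(1,2^{n-b})\le2^{-|b-n|/4}.
\]
The sum of the right-hand side over $b$ is bounded by an absolute constant.
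\end{proof}

\section{Recovery guarantees}\label{sec:recovery}

\subsection{Proof of Theorem \ref{thm:haar}}

It remains to remove the term $2^{-L}\|x\|_2$ from Theorem~\ref{thm:general}. We treat the pixel basis at the same time, because it is needed for Theorem~\ref{thm:tv}; that case is essentially the result of \cite{IK}.

\begin{lemma}\label{lem:exact}
Let $\Psi$ be either $\cH$ or the identity. There is a strategy with $O(s\log N)$ samples of $\widehat f$ that returns a $5s$-sparse vector $x^\#$ such that, for every fixed $f$, with probability at least $0.98$,
\[
\|\Psi f-x^\#\|_2\lesssim\sigma_s(\Psi f)_2 .
\]
\end{lemma}

\begin{proof}
Put $x=\Psi f$ and $\sigma=\sigma_s(x)_2$. We first find an image $f_0$ with $\|f-f_0\|_2\lesssim N^3\sigma$, with probability at least $0.997$. If $\Psi$ is the identity, Proposition~\ref{prop:ripless} does this.

Let $\Psi=\cH$. By \eqref{eq:jumps}, the operator $D_1D_2$ maps each Haar function to a $9$-sparse image. Hence $\sigma_{9s}(D_1D_2f)_2\le4\sigma$, and Proposition~\ref{prop:ripless} recovers $D_1D_2f$ up to an error $O(N\sigma)$. Dividing by the Fourier multiplier gives $\widehat f$ on $\{k_1k_2\ne0\}$ up to an $\ell_2$-error $O(N^3\sigma)$.

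The values $\widehat f(k_1,0)$ form the unitary Fourier transform of $u(t_1)=N^{-1/2}\sum_{t_2}f(t_1,t_2)$. The map $f\mapsto u$ is a contraction and sends each Haar function to a multiple of its first factor. Thus $\sigma_{3s}(Du)_2\le2\sigma$, and Proposition~\ref{prop:ripless} gives these values for $k_1\neq0$ up to an error $O(N^2\sigma)$. We treat the other axis in the same way and read $\widehat f(0,0)$. This yields $f_0$.

In both cases, let $z$ be a best $s$-term approximation of $\Psi f_0$. Then
\[
\|x-z\|_2\le2\|f-f_0\|_2+\sigma\lesssim N^3\sigma\qquad\text{and}\qquad\sigma_{2s}(x-z)_2\le\sigma .
\]
Apply Theorem~\ref{thm:general} to $x-z$, with a new seed, $U=\cF\Psi^*$, sparsity $2s$ and $L=3p$, so that $2^{-L}=N^{-3}$. For $\Psi=\cH$ the band coherence is bounded by Theorem~\ref{thm:coherence}. For the identity it equals one, with a single band and uniform weights. Adding $z$ to the output proves the lemma.
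\end{proof}

The data $y=\widehat f+\xi$ are the exact Fourier coefficients of $f'=f+\cF^*\xi$. We have $\|f-f'\|_2=\|\xi\|_2$ and $\sigma_s(\cH f')_2\le\sigma_s(\cH f)_2+\|\xi\|_2$. Theorem~\ref{thm:haar} follows by applying Lemma~\ref{lem:exact} to $f'$ and putting $f^\#=\cH^*x^\#$. \qed

\subsection{Proof of Theorem \ref{thm:tv}}

We first reduce the total variation of the unknown image and then apply Theorem~\ref{thm:haar} to the remainder. Using separate samples for the gradient and for the image follows \cite{Poon}. Put $f'=f+\cF^*\xi$ and
\[
\varepsilon=\sigma_s(\nabla f)_1/\sqrt s+\|\xi\|_2 .
\]
By \eqref{eq:stechkin} and \eqref{eq:periodic}, we have $\sigma_{4s}(D_if')_2\lesssim\varepsilon$ for $i=1,2$. A Fourier coefficient of $D_if'$ costs one entry of $y$. Lemma~\ref{lem:exact} for the identity therefore gives $20s$-sparse images $v_1,v_2$ such that, with probability at least $0.96$,
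\[
\|D_if-v_i\|_2\le\|D_if'-v_i\|_2+2\|\xi\|_2\lesssim\varepsilon\qquad(i=1,2).
\]
Apply the Cauchy--Schwarz inequality on the union of the support of $v_i$ and the positions of the $2s$ largest entries of $D_if$. This yields
\[
\|D_if-v_i\|_1\le\sqrt{22s}\,\|D_if-v_i\|_2+\sigma_{2s}(D_if)_1\lesssim\sqrt s\,\varepsilon .
\]
Let $g$ be an image that minimizes $\sum_i\|D_ig-v_i\|_1$. Since $f$ is a competitor,
\[
\|\nabla(f-g)\|_1\le\sum_i\|D_i(f-g)\|_1\le2\sum_i\|D_if-v_i\|_1\lesssim\sqrt s\,\varepsilon .
\]
Proposition~\ref{prop:bv} now gives $\sigma_{2s}(\cH(f-g))_2\lesssim\varepsilon$. Apply Theorem~\ref{thm:haar} to the data $y-\widehat g$, with sparsity $2s$ and a new seed, and add $g$ to the output. The result satisfies \eqref{eq:tv} with probability at least $0.94$. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Preliminary lemma for the proof of Theorem \ref{thm:lower}}

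We need test images at many scales such that each frequency carries information about one scale only. Haar wavelets do not have this property, because their spectra overlap. Smooth band-limited bumps do, but their Haar coefficients have $\ell_1$-norms that grow with $N$. We obtain both properties by cutting periodic holes into the spectra of piecewise constant functions.

\begin{lemma}\label{lem:atoms}
There are an absolute integer $r\ge4$ and an absolute constant $A\ge1$ with the following property. Let $\cJ$ be the set of multiples of $r$ in $[1,p]$. There are functions $\psi_j:\Z_N^2\to\C$, $j\in\cJ$, with pairwise disjoint supports $\Gamma_j$, such that for $M=2^{j-1}$ the linear map $\cT_j:\C^{M\times M}\to\C^{N\times N}$ defined by
\[
\widehat{\cT_jc}\,(k)=\psi_j(k)\sum_{\ell\in\Z_M^2}c_\ell\,e(-k\cdot\ell/M)
\]
satisfies $\|\cH\cT_jc\|_1\le A\|c\|_1$ and $\|\cT_jc\|_2\ge\|c\|_2/A$ for all $c$.
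\end{lemma}

\begin{proof}
For $0\le n\le p$, let $\phi_n$ be the $\ell_2$-normalized indicator of $\{0,\dots,N2^{-n}-1\}^2$. Put $\omega(\zeta)=(1-e(-\zeta_1))(1-e(-\zeta_2))$. Summing geometric series gives
\begin{equation}\label{eq:phi}
\widehat\phi_n(k)=\frac{2^n}{N^2}\,\frac{\omega(k/2^n)}{\omega(k/N)}\qquad(k_1,k_2\not\equiv0\bmod N).
\end{equation}
A translate of $\phi_n$ by an element of $N2^{-n}\Z^2$ has three Haar coefficients of modulus $2^{n'-n}$ at each level $n'<n$, the coefficient $2^{-n}$ for the constant image, and no others. Their $\ell_1$-norm is at most $3$.

For a smooth $\Z^2$-periodic function $g$, let $\|g\|_{\mathbb A}$ be the sum of the moduli of its Fourier coefficients. Multiplying a Fourier transform by $g(k/2^{n'})$ forms a linear combination of translates by $N2^{-n'}\Z^2$, whose coefficients have $\ell_1$-norm at most $\|g\|_{\mathbb A}$. Since these grids are nested,
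\begin{equation}\label{eq:wiener}
\widehat f(k)=\widehat\phi_n(k)\prod_lg_l(k/2^{n_l})\ \text{ with all }n_l\le n
\quad\Longrightarrow\quad\|\cH f\|_1\le3\prod_l\|g_l\|_{\mathbb A}.
\end{equation}

Fix smooth $\Z^2$-periodic functions $\chi$ and $\widetilde\chi$ with the following behavior on $[0,1]^2$. The function $\chi$ equals $1$ on $[\frac14,\frac34]^2$ and vanishes outside $[\frac18,\frac78]^2$. The function $\widetilde\chi$ equals $1$ on $[\frac18,\frac78]^2$ and vanishes outside $[\frac1{16},\frac{15}{16}]^2$. Then $\widetilde\chi/\omega$ is smooth. Choose $r\ge4$ with $2^r\ge2\|1-\widetilde\chi\|_{\mathbb A}$, and define
\[
\psi_j(k)=\widehat\phi_j(k)\,\chi(k/2^j)\prod_{n\in\cJ,\ n>j}\big(1-\widetilde\chi(k/2^n)\big).
\]
If $n>j$ and $\psi_n(k)\ne0$, then $\widetilde\chi(k/2^n)=1$ and so $\psi_j(k)=0$. Thus the supports are disjoint.

To bound the Haar coefficients, we expand the product, with all indices in $\cJ$:
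\[
\prod_{n>j}\big(1-\widetilde\chi(k/2^n)\big)=1-\sum_{n>j}\widetilde\chi(k/2^n)\prod_{j<n'<n}\big(1-\widetilde\chi(k/2^{n'})\big).
\]
In the term with index $n$ we pass from level $j$ to level $n$ by means of
\[
\widehat\phi_j(k)\,\widetilde\chi(k/2^n)=2^{j-n}\,\widehat\phi_n(k)\,\omega(k/2^j)\,(\widetilde\chi/\omega)(k/2^n).
\]
This follows from \eqref{eq:phi} off the axes, and both sides vanish on the axes. Writing $n=j+lr$ and applying \eqref{eq:wiener} to each term, we obtain
\[
\|\cH\cT_jc\|_1\le3\|c\|_1\|\chi\|_{\mathbb A}\Big(1+4\|\widetilde\chi/\omega\|_{\mathbb A}\sum_{l\ge1}2^{-lr}\|1-\widetilde\chi\|_{\mathbb A}^{l-1}\Big)\lesssim\|c\|_1 .
\]

Finally, consider the frequencies represented by $2^{j-2}\le k_1,k_2<3\cdot2^{j-2}$. For these, $\chi(k/2^j)=1$, and $\widetilde\chi(k/2^n)=0$ for all $n\ge j+4$. Moreover, $|\omega(k/2^j)|\ge2$ and $|\omega(k/N)|\le(2\pi2^j/N)^2$. Hence $|\psi_j(k)|\gtrsim2^{-j}$ by \eqref{eq:phi}. These frequencies form a complete residue system modulo $M$, so Parseval's identity gives $\|\cT_jc\|_2^2\gtrsim4^{-j}M^2\|c\|_2^2=\frac14\|c\|_2^2$.
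\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $c_*=\min\big((8A^2)^{-2},4^{-8r}\big)$ and $s_0=4/c_*$. The first two parts of the proof use only $s\ge1/c_*$. Let $s_1=4^a$ be the largest power of four that does not exceed $c_*s$. Then $a\geq0$, $s_1\gtrsim s$, and
\begin{equation}\label{eq:small}
\frac{2A^2s_1}{\sqrt s}\le\frac{\sqrt{s_1}}4,\qquad p-a\ge8r,\qquad p-a\gtrsim\log(2N^2/s).
\end{equation}
Let $\cJ'$ be the set of $j\in\cJ$ with $j\ge(p+a)/2$. It has at least $(p-a)/(4r)$ elements, and each of them satisfies $j-a\ge(p-a)/2\ge16$.

\medskip
\noindent\textbf{Arbitrary strategies.} For $j\in\cJ'$ and $\rho\in\Z_{2^a}^2$, define $c\in\C^{M\times M}$ by
\[
c_\ell=e(\rho\cdot u/2^a)\quad\text{if }\ell=M2^{-a}u\text{ with }u\in\{0,\dots,2^a-1\}^2,
\]
and $c_\ell=0$ otherwise. The Fourier transform of $f_{j,\rho}=\cT_jc$ is supported in
\[
\Gamma_{j,\rho}=\{k\in\Gamma_j:k\equiv\rho\bmod2^a\},
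\]
and these $s_1|\cJ'|$ sets are pairwise disjoint. We have $\|f_{j,\rho}\|_2\ge\sqrt{s_1}/A$. The error that \eqref{eq:weak} permits for $\pm f_{j,\rho}$ is at most $As_1/\sqrt s$, which is smaller by \eqref{eq:small}. So no output is correct for both signs.

Let $\Omega_0$ be the random set of frequencies that the strategy reads on the data $y=0$. If $\Omega_0$ misses $\Gamma_{j,\rho}$ for some seed, then with this seed the strategy sees only zeros on both $f_{j,\rho}$ and $-f_{j,\rho}$. It returns the same output for both and fails on at least one. As each failure has probability at most $1/3$, the set $\Omega_0$ meets $\Gamma_{j,\rho}$ with probability at least $1/3$. Therefore
\[
m\ge\E|\Omega_0|\ge\tfrac13s_1|\cJ'|\gtrsim s\log(2N^2/s),
\]
which proves (a).

\medskip
\noindent\textbf{Non-adaptive strategies.} Let $\Omega$ be the random set of frequencies. Fix $j\in\cJ'$ and put $d=M^2=4^{j-1}$. Proposition~\ref{prop:code} gives a set $\mathcal C\subset\{0,1\}^d$ of vectors with $s_1$ ones, with pairwise distances greater than $\sqrt{s_1}$, and with
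\[
\log_2|\mathcal C|\ge s_1(j-a-2).
\]
For $l\ge0$ let $X_l=c^{(l)}+\zeta^{(l)}$, where $c^{(l)}$ is uniform in $\mathcal C$ and $\zeta^{(l)}$ is uniform in $[0,\frac1{16d}]^d$. All these vectors are independent of each other and of the seed. Put $Z=\sum_{l\ge0}16^{-l}X_l$. Then
\[
\|Z\|_1\le2s_1\qquad\text{and}\qquad\|Z-c^{(0)}\|_2\le\sqrt{s_1}/4 .
\]
Run the strategy on $f=\cT_jZ$, and apply to its output the pseudo-inverse of $\cT_j$, which has norm at most $A$. If \eqref{eq:weak} holds, the result is within $2A^2s_1/\sqrt s\le\sqrt{s_1}/4$ of $Z$, so the nearest element of $\mathcal C$ is $c^{(0)}$. Hence $c^{(0)}$ can be decoded from the samples with probability at least $2/3$.

Now fix the seed. The samples are a real-linear function of $Z$ of some rank $\varrho\le2|\Omega\cap\Gamma_j|$. They are thus determined by $\Phi Z$ for a surjective linear map $\Phi:\R^d\to\R^\varrho$. If $\varrho\ge1$, then $\Phi Z$ has a bounded density with bounded support, so its differential entropy $\operatorname{ent}(\Phi Z)$, in bits, is finite. Write $Z=X_0+Z'/16$, where $Z'$ is independent of $X_0$ and has the law of $Z$. The mutual information satisfies
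\[
I(c^{(0)};\Phi Z)\le I(X_0;\Phi Z)=\operatorname{ent}(\Phi Z)-\operatorname{ent}(\Phi Z'/16)=4\varrho .
\]
The bound $4\varrho$ also holds for $\varrho=0$. By Fano's inequality, the probability of correct decoding with this seed is at most $(4\varrho+1)/\log_2|\mathcal C|$. Averaging over the seed gives
\[
8\,\E|\Omega\cap\Gamma_j|\ge\tfrac23s_1(j-a-2)-1\ge\tfrac12s_1(j-a)\ge\tfrac14s_1(p-a).
\]
The sets $\Gamma_j$ are disjoint, so summing over $j\in\cJ'$ yields $m\gtrsim s_1(p-a)^2\gtrsim s\log^2(2N^2/s)$.

\medskip
\noindent\textbf{Deterministic strategies.} Such a strategy satisfies \eqref{eq:weak} for all $f$, so it returns $0$ on the data $y=0$. Let $\Omega_0$ be the set it reads in that case. It also returns $0$ for every image $u$ whose Fourier transform vanishes on $\Omega_0$, and hence $\|u\|_2\le\|\cH u\|_1/\sqrt s$ for all such $u$. A minimizer of $\|\cH g\|_1$ subject to $\widehat g=\widehat f$ on $\Omega_0$ is therefore within $2\|\cH f\|_1/\sqrt s$ of $f$. This is a non-adaptive strategy that satisfies \eqref{eq:weak} with $s/4$ in place of $s$. The previous case applies and completes the proof of (b). \qed

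\section{Summary and outlook}\label{sec:summary}

For $s$ between a constant and $N^{2-\delta}$, stable reconstruction of a fixed image with constant success probability takes on the order of $s\log N$ adaptively chosen frequencies, in the gradient model as well as in the Haar model. The factor $\log N$ that the local coherence contributes in \cite{KW} is unavoidable when the frequencies are chosen in advance, and it disappears when they are chosen adaptively at random.

Our strategies use $O(\log N)$ batches of samples, and Theorem~\ref{thm:lower} shows that one batch is not enough. We do not know whether a bounded number of batches suffices for the guarantees proved here. The optimal dependence of the number of samples on the failure probability is also open.

We have made no attempt to optimize constants, and those in our proofs are far too large for practical use. We have also assumed that individual frequencies can be chosen freely. It would be interesting to know whether a similar gain is possible when samples must be taken along lines or other scanner trajectories.

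\end{document}
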